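\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CRWL}{\textit{CRWL}}
\newcommand{\CRWLF}{\textit{CRWLF}}
\newcommand{\CRWLC}{\textit{CRWLC}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sas}{\vartriangleleft}
\newcommand{\cov}{\Subset}
\newcommand{\dvg}{\mathrel{<\mkern-5mu>}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\ite}[3]{(#1\;?\;#2:#3)}
\newcommand{\vdR}{\vdash_{\mathrm{CRWL}}}
\newcommand{\vdF}{\vdash_{\mathrm{CRWLF}}}

\title{A Complete Proof Calculus for Finite Failure\\ in Functional Logic Programming}
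\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'opez-Fraguas and S\'anchez-Hern\'andez proved that their calculus \CRWLF{} is sound for failure of reduction in the rewriting logic \CRWL, for programs that use neither extra variables nor the function $\id{fails}$. We give a finitary calculus of ground statements over a finite signature, \CRWLC, which admits both features. It is sound and complete for a three-valued semantics over infinite trees. For programs without $\id{fails}$ it proves exactly the finite failures of \CRWL, when the rules of \CRWL{} and their side conditions are read as Horn clauses. These are the failures that follow from Clark's completion of the clauses. We also show that \CRWLF{} misses some of them, and that in general this cannot be repaired by passing to an equivalent program.
\end{abstract}

\section{Introduction}

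This paper studies how much negative information can be deduced from a functional logic program by finite failure. For definite logic programs the answer is classical: a ground atom fails finitely if and only if its negation follows from the completion of the program \cite{Clark78,JLL83}. We look for an equally exact answer in functional logic programming ({\it FLP}), where functions may be non-strict and non-deterministic.

The standard logic for such functions is \CRWL{} \cite{GHLR99}. It assigns to an expression $e$ a set $\den{e}$ of partial values, and $e$ fails when $\den e=\{\bot\}$. L\'opez-Fraguas and S\'anchez-Hern\'andez \cite{LS04} introduced a calculus \CRWLF{} in which failure is expressed by a statement $e\sas\{\F\}$. Their main theorem is that a derivation of this statement guarantees failure in \CRWL. The theorem has three limitations. It does not say which failures are derivable, and the notion of finite failure remains informal. It excludes extra variables, that is, variables of a rule that do not occur in its head. It also excludes programs that test for failure with the function $\id{fails}$.

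We remove these limitations with a calculus that we call \CRWLC{} (`\CRWL{} with covers'). Throughout, the signature is finite, and the statements of \CRWLC{} are ground. We prove the following.
\begin{itemize}
\item For every program, with extra variables and $\id{fails}$ allowed, \CRWLC{} derives exactly the statements true in all models of a three-valued semantics over infinite trees. The least model is consistent and is reached in $\omega$ steps (Theorem~\ref{th:complete}).
\item For every program without $\id{fails}$, \CRWLC{} derives exactly the finite failures of \CRWL, presented as a set of Horn clauses. Equivalently, it refutes a statement exactly when Clark's completion does, and exactly when the statement has no derivation, finite or infinite (Theorem~\ref{th:ff}). The main theorem of \cite{LS04} is recovered along the way.
\item \CRWLF{} is not complete in this sense. There is a program such that \CRWLF{} misses infinitely many of its finite failures, whichever equivalent program without extra variables and $\id{fails}$ is put in its place (Theorem~\ref{th:gap}).
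\end{itemize}
Completeness for \emph{all} failures is impossible, since these are not recursively enumerable.

\CRWLF{} has been given a set-oriented reformulation \cite{LS01} and an operational semantics by narrowing \cite{LS02,San06}. Herbrand models and a fixpoint operator for it were developed for a database language in \cite{ABS01}. These works take the failure notion of \CRWLF{} as their reference, and as far as we know none of them proves completeness for the finite failures of \CRWL{} itself. Cleva, Leach and L\'opez-Fraguas \cite{CLL04} translate \CRWL{} into logic programs and use the completion to verify properties. Our definition of finite failure follows their idea. Constructive negation \cite{Stu95} was adapted to lazy narrowing in \cite{Mor96}, and Curry offers set functions and default rules \cite{AH09,AH17}. Extra variables can be replaced by generators \cite{AH06,DL07}, but by Theorem~\ref{th:gap} such transformations cannot make \CRWLF{} complete.

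Several of our tools are borrowed. Describing a set by a lower and an upper estimate is the sandwich construction of \cite{BDW91}. Our semantic operator is modelled on that of Fitting \cite{Fit85}, and our conditional is the parallel conditional of \cite{Plo77}. Compactness of the space of infinite terms is a standard device in the theory of perpetual processes \cite[Ch.~6]{Llo87}. Finitary logics of open properties go back to \cite{Abr91}; see \cite{RD26} for a recent complete system for a deterministic functional language.

Section~\ref{sec:need} gives some motivating examples. Section~\ref{sec:old} recalls \CRWL{} and \CRWLF{} and defines finite failure. Section~\ref{sec:new} presents \CRWLC{} and its models, and Section~\ref{sec:prop} proves soundness and completeness. Section~\ref{sec:rel} compares the three calculi, and Section~\ref{sec:final} discusses the scope of the results.

\section{The Need for a Stronger Calculus}\label{sec:need}

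\CRWLF{} summarizes an expression by a finite set of partial values to which it really reduces. About an expression that loops it can say nothing. Yet one can often tell what the result would have to look like if there were one.

\begin{example}[Failure behind a loop]\label{ex:loop}
Consider the rules
\[
\id{yes}(\id{true})\to\id{true}\qquad \id{no}(\id{false})\to\id{false}\qquad \id{loop}\to\id{loop}.
\]
A reduction of $\id{no}(\id{yes}(\id{loop}))$ needs $\id{yes}(\id{loop})\to\id{false}$, and hence $\id{true}\to\id{false}$. So the attempt breaks down after two unfoldings, and $\id{loop}$ is never inspected. \CRWLF, however, obtains only $\{\bot\}$ for $\id{loop}$, then for $\id{yes}(\id{loop})$, and then for the whole expression.
\end{example}

\begin{example}[Failure with extra variables]\label{ex:last}
A typical definition of the last element of a list is
\[
\begin{array}{l}
\id{app}([\,],Z)\to Z\qquad \id{app}([X|Y],Z)\to[X|\id{app}(Y,Z)]\\
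\id{last}(Z)\to X\Leftarrow \id{app}(Y,[X])\bowtie Z.
\end{array}
\]
The expression $\id{last}([\,])$ fails, but a proof must dispose of infinitely many values of $X$ and $Y$. The program is outside the scope of \CRWLF.
\end{example}

In both cases we need an upper estimate of the results: $\id{yes}$ can return only $\id{true}$, and $\id{app}(Y,[X])$ can return only a non-empty list. It is observed in \cite[Sect.~7]{LS04} that replacing the sets of \CRWLF{} by upper estimates would make its positive conclusions unsound. We shall therefore keep lower and upper information in separate statements.

\section{The \CRWL{} and \CRWLF{} Frameworks}\label{sec:old}

\subsection{Technical Preliminaries}

We fix finite disjoint sets $DC$ of constructors and $FS$ of function symbols, with $\id{true},\id{false}\in DC$. The set $\id{Term}$ consists of the terms over $DC\cup FS$ and variables, and $\id{CTerm}$ of those without function symbols. Subscripts $\bot$ and $\F$ indicate that the constants $\bot$ (undefined) and $\F$ (failure) are also allowed. We write $e\sqsubseteq e'$ if $e'$ arises from $e$ by replacing some occurrences of $\bot$, and $\hat e$ for $e$ with every $\F$ replaced by $\bot$. Two terms have an \emph{$S$-clash} if at some position they carry different symbols of $S$. A bar denotes a tuple, and notation is extended to tuples and substitutions componentwise.

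A \emph{program} $\cP$ is a finite set of rules
\[
R:\quad f(\bar p)\to r\Leftarrow\kappa_1,\dots,\kappa_m .
\]
Here $\bar p$ is a linear tuple from $\id{CTerm}$, and each $\kappa_i$ is a \emph{constraint} $e\bowtie e'$ or $e\dvg e'$. The terms $r,e,e'$ are built from variables, $DC$, $FS$ and the unary symbol $\id{fails}$. Extra variables are allowed. The set of rules for $f$ is $\cP_f$.

A \emph{\CRWL-program} is a program without $\id{fails}$. A program is \emph{basic} if it has no extra variables and no $\cP_f$ is empty. Basic programs are those of \cite{LS04}, where the second condition is tacit.

Four relations on $\id{CTerm}_{\bot,\F}$ are taken from \cite{LS04}:
\begin{itemize}
\item $t\downarrow t'$ if $t=t'\in\id{CTerm}$, and $t\uparrow t'$ if $t,t'$ have a $DC$-clash;
\item $t\not\downarrow t'$ if $t\uparrow t'$ or one of $t,t'$ contains $\F$;
\item $\not\uparrow$ is the least symmetric relation that contains all pairs $(X,X)$ and $(\F,t)$, and contains $(c(\bar t),c(\bar t'))$, for $c\in DC$, whenever it contains all $(t_i,t_i')$.
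\end{itemize}
All four are upward closed under $\sqsubseteq$. Moreover $\downarrow$ is disjoint from $\not\downarrow$, and $\uparrow$ from $\not\uparrow$ \cite[Prop.~1]{LS04}.

\subsection{The Two Proof Calculi}

For a \CRWL-program, \CRWL{} derives statements $e\to t$, $e\bowtie e'$ and $e\dvg e'$, where $e,e'\in\id{Term}_\bot$ and $t\in\id{CTerm}_\bot$. Its rules are as follows.
\begin{itemize}
\item[(C1,2)] $e\to\bot$ and $X\to X$.
\item[(C3)] From $e_i\to t_i$ for all $i$, infer $c(\bar e)\to c(\bar t)$.
\item[(C4)] Let $R\in\cP_f$ be as above, let $\sigma$ take values in $\id{CTerm}_\bot$, and let $t\ne\bot$. From all $e_i\to p_i\sigma$, all $\kappa_j\sigma$ and $r\sigma\to t$, infer $f(\bar e)\to t$.
\item[(C5,6)] From $e\to t$ and $e'\to t'$, infer $e\bowtie e'$ if $t\downarrow t'$, and $e\dvg e'$ if $t\uparrow t'$.
\end{itemize}
The denotation $\den e=\{t\mid{}\vdR e\to t\}$ is downward closed, by induction on derivations. Substituting $\id{true}$ for all variables turns derivations into derivations. In particular a derivable ground statement has a ground derivation.

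For a basic program, \CRWLF{} derives statements $e\sas\cC$, with $\cC\subseteq\id{CTerm}_{\bot,\F}$ finite, as well as constraints $\kappa$ and their complements, which we write $\neg\kappa$. We abbreviate $\cC_1\times\dots\times\cC_n$ by $\bar\cC$. The rules are as follows.
\begin{itemize}
\item[(F1,2)] $e\sas\{\bot\}$ and $X\sas\{X\}$.
\item[(F3)] From all $e_i\sas\cC_i$, infer $c(\bar e)\sas\{c(\bar t)\mid\bar t\in\bar\cC\}$, for $c\in DC\cup\{\F\}$.
\item[(F4)] From all $e_i\sas\cC_i$, and $f(\bar t)\sas_R\cC_{R,\bar t}$ for all $R\in\cP_f$ and $\bar t\in\bar\cC$, infer $f(\bar e)\sas\bigcup\cC_{R,\bar t}$.
\item[(F5)] $f(\bar t)\sas_R\{\bot\}$.
\item[(F6)] From $r\sigma\sas\cC$ and all $\kappa_j\sigma$, infer $f(\bar p\sigma)\sas_R\cC$. Here and in (F7), $\sigma$ takes values in $\id{CTerm}_{\bot,\F}$.
\item[(F7)] From some $\neg\kappa_j\sigma$, infer $f(\bar p\sigma)\sas_R\{\F\}$.
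\item[(F8)] $f(\bar t)\sas_R\{\F\}$, if $\bar t$ and $\bar p$ have a $(DC\cup\{\F\})$-clash.
\item[(F9--12)] From $e\sas\cC$ and $e'\sas\cC'$, infer $e\bowtie e'$ (resp.\ $e\dvg e'$) if some pair of $\cC\times\cC'$ is in $\downarrow$ (resp.\ $\uparrow$). Infer its complement if every pair is in $\not\downarrow$ (resp.\ $\not\uparrow$).
\item[(F13,14)] From $e\sas\cC$, infer $\id{fails}(e)\sas\{\id{true}\}$ if $\cC=\{\F\}$, and $\id{fails}(e)\sas\{\id{false}\}$ if $\cC\not\subseteq\{\bot,\F\}$.
\end{itemize}
All derived sets $\cC$ are non-empty. Derivability is closed under substitutions with values in $\id{CTerm}$ \cite[Prop.~3]{LS04}. For basic \CRWL-programs and $e\in\id{Term}_{\bot,\F}$, Proposition~4(a) and Theorem~2 of \cite{LS04} state that
\begin{align}
\vdF e\sas\cC\ &\Longrightarrow\ \hat t\in\den{\hat e}\text{ for all }t\in\cC,\label{eq:lower}\\
\vdF e\sas\{\F\}\ &\Longrightarrow\ \den{\hat e}=\{\bot\}.\label{eq:old}
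\end{align}
Implication (\ref{eq:old}) is the theorem that we set out to strengthen.

\subsection{Finite Failure in \CRWL}

Table~\ref{tab:horn} writes the rules of \CRWL, including their side conditions, as a definite logic program $H_\cP$ over the symbols $DC\cup FS\cup\{\bot\}$. The atom $\id{hnf}(e)$ says that $e$ has a head normal form, that is, $\den e\neq\{\bot\}$. The proviso $t\ne\bot$ of (C4) is dropped, which is harmless in view of (C1).

\begin{table}[ht]
\caption{The Horn clauses $H_\cP$}\label{tab:horn}
\[
\begin{array}{l}
\hline\\[-2ex]
E\to\bot\\
c(\bar E)\to c(\bar T)\ \text{ :- }\ E_1\to T_1,\dots,E_n\to T_n\\
f(\bar E)\to T\ \text{ :- }\ E_1\to p_1,\dots,E_n\to p_n,\ \kappa_1,\dots,\kappa_m,\ r\to T,\ \id{cterm}(Z_1),\dots,\id{cterm}(Z_l)\\
E\bowtie E'\ \text{ :- }\ E\to T,\ E'\to T,\ \id{total}(T)\\
E\dvg E'\ \text{ :- }\ E\to T,\ E'\to T',\ \id{cterm}(T),\ \id{cterm}(T'),\ \id{clash}(T,T')\\
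\id{hnf}(E)\ \text{ :- }\ E\to c(\bar X),\ \id{cterm}(c(\bar X))\\[1ex]
\id{cterm}(\bot)\qquad\quad \id{cterm}(c(\bar X))\ \text{ :- }\ \id{cterm}(X_1),\dots,\id{cterm}(X_n)\\
\id{total}(c(\bar X))\ \text{ :- }\ \id{total}(X_1),\dots,\id{total}(X_n)\\
\id{clash}(c(\bar X),d(\bar Y))\qquad\quad \id{clash}(c(\bar X),c(\bar Y))\ \text{ :- }\ \id{clash}(X_i,Y_i)\\[1ex]
\text{for all $c\ne d$ in $DC$, all $i$, and all rules $R$ of $\cP$, where $Z_1,\dots,Z_l$ are the variables of $R$}\\[.5ex]
\hline
\end{array}
\]
\end{table}

\begin{definition}[Finite failure]
Let $G_0$ be the set of all finite ground atoms. Let $G_{n+1}$ be the set of heads of finite ground instances of clauses of $H_\cP$ whose bodies lie in $G_n$. A finite ground atom is \emph{finitely failed} if it lies outside some $G_n$. A ground expression $e$ is finitely failed if $\id{hnf}(e)$ is.
\end{definition}

Thus every attempt to derive the atom breaks down within a bounded depth. This is the usual notion of logic programming. For any definite program $H$, a ground atom $A$ is finitely failed iff every fair SLD-tree for $A$ is finite and failed, iff Clark's completion $\id{comp}(H)$ entails $\neg A$ \cite{Clark78,JLL83,LM84}; see \cite[Ch.~3]{Llo87}.

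We also consider \emph{infinitary derivations} from $H_\cP$, in which both the proof tree and the ground terms in it may be infinite. Their conclusions form a set $G$. It is the greatest set of ground atoms, over finite or infinite terms, each of which is the head of a clause instance with body in the set.

\section{The \CRWLC{} Framework}\label{sec:new}

In this section and the next, $\cP$ is an arbitrary program.

\subsection{Technical Preliminaries}

An \emph{approximant} is a ground term of $\id{CTerm}_{\bot,\F}$. A \emph{value} is a finite or infinite ground term over $DC\cup\{\F\}$. These form sets $\A$ and $\V$. From now on $s,t$ are approximants and $u,v,w$ are values. Substitutions $\sigma$ and \emph{valuations} $\theta$ map finitely many variables into $\A$ and $\V$ respectively, and are treated as tuples.

Put $[t]=\{v\mid t\sqsubseteq v\}$, which is never empty. For a set $Q$ of approximants, or of tuples of them, put $[Q]=\bigcup_{t\in Q}[t]$. Let $v|k$ be $v$ with all subterms at depth $k$ replaced by $\bot$, so that $v|0=\bot$. The set $\A_k=\{v|k\mid v\in\V\}$ is finite. The sets $[t]$ are closed and form a base of the usual topology on $\V$. This topology is compact, because $DC$ is finite.

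\begin{lemma}[Uniform depth]\label{lem:unif}
Let $B\subseteq\V^n$ be closed and $Q\subseteq\A^n$ upward closed, with $B\subseteq[Q]$. Then $B|k=\{\bar v|k\mid\bar v\in B\}$ is contained in $Q$ for all large $k$.
\end{lemma}
\begin{proof}
Finitely many sets $[\bar t\,]$ with $\bar t\in Q$ cover $B$. If $k$ exceeds the depths of these tuples, then $\bar t\sqsubseteq\bar v$ implies $\bar t\sqsubseteq\bar v|k$.
\end{proof}

We treat $\id{fails}$ and the conditions of rules by a single construct. \emph{Expressions} and \emph{tests} are generated by
\[
e::=X\mid\bot\mid v\mid c(\bar e)\mid f(\bar e)\mid\ite{\kappa}{e}{e'}
\qquad\qquad
\kappa::=e\bowtie e'\mid e\dvg e'\mid\id{hnf}(e).
\]
A value $c(\bar v)$ is identified with the application of $c$ to $\bar v$. An expression is \emph{closed} if it has no variables, and \emph{ground} if it is also finite. We regard $\id{fails}(e)$ as an abbreviation of $\ite{\id{hnf}(e)}{\id{false}}{\id{true}}$. The \emph{guarded body} of a rule $R$ is
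\[
b_R=\ite{\kappa_1}{\cdots\ite{\kappa_m}{r}{\F}\cdots}{\F},
\]
which is just $r$ if $m=0$.

Each test $\kappa$ has a set $\kappa^+$ of accepted tuples of approximants and a set $\kappa^-$ of rejected ones. They are $\downarrow$ and $\not\downarrow$ for $\bowtie$; $\uparrow$ and $\not\uparrow$ for $\dvg$; and $\A\setminus\{\bot,\F\}$ and $\{\F\}$ for $\id{hnf}$. In each case the two sets are upward closed and disjoint, so $[\kappa^+]\cap[\kappa^-]=\emptyset$.

\begin{definition}[Alternatives]
For a tuple of values $\bar v$, the set $\id{alt}(f,\bar v)$ consists of
\begin{itemize}
\item[(i)] all $b_R\theta$, where $R\in\cP_f$ has head $f(\bar p)$ and $\theta$ is a valuation of the variables of $R$ with $\bar p\theta=\bar v$;
\item[(ii)] $\F$, if $\cP_f$ is empty or the head of some rule of $\cP_f$ does not match $f(\bar v)$.
\end{itemize}
A tuple of approximants $\bar s$ is \emph{decided} for $f$ if, for each head $f(\bar p)$, it is an instance of $\bar p$ or has a $(DC\cup\{\F\})$-clash with $\bar p$. In that case the finite set $\id{alt}_k(f,\bar s)$ is defined in the same way, using substitutions $\sigma$ that satisfy $\bar p\sigma=\bar s$ and map the extra variables into $\A_k$.
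\end{definition}

As in \CRWLF, a rule that does not apply contributes $\F$. Fix a number $h$ greater than the depth of every position in the patterns of $\cP$.

\begin{lemma}\label{lem:alt}\leavevmode
\begin{itemize}
\item[a)] Let $\bar s$ be decided for $f$, and let $\bar s\sqsubseteq\bar v$. Then $f(\bar s)$ and $f(\bar v)$ match the same heads. Every member of $\id{alt}_k(f,\bar s)$ is below a member of $\id{alt}(f,\bar v)$, and every member of the latter set is above a member of the former.
\item[b)] The tuple $\bar s=\bar v|(k+h)$ is decided for $f$. If $\bar v=\bar p\theta$ for a head $f(\bar p)$, then $\bar s=\bar p\sigma$, with $\theta|k\sqsubseteq\sigma$ on the variables of $\bar p$.
\end{itemize}
\end{lemma}
\begin{proof}
a) A clash persists from $\bar s$ to $\bar v$. If $\bar s=\bar p\sigma$, then by linearity $\bar v=\bar p\theta$ with $\sigma\sqsubseteq\theta$. For an extra variable $X$, choose $X\theta\in[X\sigma]$ in one direction and $X\sigma=X\theta|k$ in the other.

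b) By linearity, $\bar v$ is an instance of $\bar p$ or clashes with it. Truncation at depth $k+h$ keeps the symbols at all positions of $\bar p$, and at least $k$ levels of the subterms there.
\end{proof}

\subsection{The Proof Calculus for \CRWLC}

The statements of \CRWLC{} are built from ground expressions and tests. They are of four kinds:
\begin{itemize}
\item $e\to t$, read `some outcome of $e$ extends $t$';
\item $e\cov\cC$, with $\cC\subseteq\A$ finite, read `$\cC$ \emph{covers} $e$', that is, every outcome of $e$ extends a member of $\cC$;
\item $\kappa$ and $\neg\kappa$, read `$\kappa$ succeeds' and `$\kappa$ fails'.
\end{itemize}
Failure of $e$ is expressed by $e\cov\{\F\}$. The rules are in Table~\ref{tab:new}, and we write $\vdash\varphi$ for derivability.

\begin{table}[ht]
\caption{The rules of \CRWLC}\label{tab:new}
\[
\begin{array}{l}
\hline\\[-1ex]
(1)\ \dfrac{}{e\to\bot}\qquad
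(2)\ \dfrac{e\cov\cC_1\ \cdots\ e\cov\cC_m}{e\cov\cC}\quad m\ge0,\ \ [\cC_1]\cap\dots\cap[\cC_m]\subseteq[\cC]\\[3ex]
(3)\ \dfrac{e_i\to t_i\ (\text{all }i)}{c(\bar e)\to c(\bar t)}\qquad
(4)\ \dfrac{e_i\cov\cC_i\ (\text{all }i)}{c(\bar e)\cov\{c(\bar t)\mid\bar t\in\bar\cC\}}\qquad c\in DC\cup\{\F\}\\[3ex]
(5)\ \dfrac{e_i\to t_i\ (\text{all }i)\qquad f(\bar s)\to t\ (\text{all }\bar s\in\bar\cC)}{f(\bar e)\to t}\quad [t_i]\subseteq[\cC_i]\text{ for all }i\\[3ex]
(6)\ \dfrac{e_i\cov\cC_i\ (\text{all }i)\qquad f(\bar s)\cov\cC\ (\text{all }\bar s\in\bar\cC)}{f(\bar e)\cov\cC}\\[3ex]
(7)\ \dfrac{a\to t\ \ (\text{some }a\in\id{alt}_k(f,\bar s))}{f(\bar s)\to t}\qquad
(8)\ \dfrac{a\cov\cC\ \ (\text{all }a\in\id{alt}_k(f,\bar s))}{f(\bar s)\cov\cC}\\[3ex]
(9)\ \dfrac{\kappa\quad\psi(a)}{\psi\ite{\kappa}{a}{b}}\qquad
(10)\ \dfrac{\neg\kappa\quad\psi(b)}{\psi\ite{\kappa}{a}{b}}\qquad
(11)\ \dfrac{\psi(a)\quad\psi(b)}{\psi\ite{\kappa}{a}{b}}\\[3ex]
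(12)\ \dfrac{e_i\to t_i\ (\text{all }i)}{\kappa}\quad\bar t\in\kappa^+\qquad
(13)\ \dfrac{e_i\cov\cC_i\ (\text{all }i)}{\neg\kappa}\quad\bar\cC\subseteq\kappa^-\\[3ex]
\text{In (7) and (8), $\bar s$ is decided for $f$, and $k\ge0$ may be chosen freely.}\\
\text{In (9)--(11), $\psi(e)$ is $e\to t$ or $e\cov\cC$, with $t$ or $\cC$ fixed.}\\
\text{In (12) and (13), $\bar e$ is the tuple of arguments of $\kappa$.}\\[.5ex]
\hline
\end{array}
\]
\end{table}

Every rule instance has finitely many premises. The side conditions are decidable, since the inclusions can be checked on $\A_k$ for any $k$ beyond the depths of the terms involved. With $m=0$, rule (2) gives $e\cov\A_k$ for all $e$ and $k$. Together with (6), this permits a case analysis on an argument that has not been evaluated.

If $t\sqsubseteq s$, then $\vdash s\to t$ and $\vdash s\cov\{t\}$, by induction on $t$. Rules (5) and (6) with singleton sets $\cC_i$ then show that
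\begin{equation}\label{eq:up}
\{\bar s\mid{}\vdash f(\bar s)\to t\}\quad\text{and}\quad\{\bar s\mid{}\vdash f(\bar s)\cov\cC\}\quad\text{are upward closed.}
\end{equation}

\begin{example}\label{ex:der}
In Example~\ref{ex:loop}, let $e$ be any ground expression. For each $s\in\A_1$ the only alternative of $\id{yes}(s)$ is $\id{true}$ or $\F$. From $e\cov\A_1$, rules (8) and (6) give $\id{yes}(e)\cov\{\id{true},\F\}$. The only alternative of $\id{no}(\id{true})$ and of $\id{no}(\F)$ is $\F$. Hence $\vdash\id{no}(\id{yes}(e))\cov\{\F\}$.

In Example~\ref{ex:last}, where brackets denote lists, the same case analysis on the first argument gives $\id{app}(\bot,[\bot])\cov\{[\bot|\bot],\F\}$. Rule (13) yields $\neg(\id{app}(\bot,[\bot])\bowtie[\,])$. Rules (10) and (8), with $k=0$, then give $\vdash\id{last}([\,])\cov\{\F\}$.
\end{example}

\subsection{Models}

A \emph{description} is a pair $(L,U)$ with $\bot\in L\subseteq\A$ and $U\subseteq\V$. Each member of $L$ is certainly extended by an outcome, and no value outside $U$ is an outcome. Everything else is left unknown, and in this sense the semantics is three-valued. A description is \emph{consistent} if $[t]\cap U\ne\emptyset$ for all $t\in L$; then $U\neq\emptyset$. We put $(L,U)\le(L',U')$ if $L\subseteq L'$ and $U\supseteq U'$. This gives a complete lattice with least element $(\{\bot\},\V)$.

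An \emph{interpretation} $I$ assigns a description $(L_f(\bar v),U_f(\bar v))$ to every call $f(\bar v)$ on values. It determines a description $(L(e),U(e))$ of every closed expression, as follows. Here $L(\bar e)$ and $U(\bar e)$ denote products.
\[
\begin{array}{l|l|l}
e&L(e)&U(e)\\\hline
\bot&\{\bot\}&\V\\
v&\{t\mid t\sqsubseteq v\}&\{v\}\\
c(\bar e)&\{\bot\}\cup\{c(\bar t)\mid\bar t\in L(\bar e)\}&\{c(\bar v)\mid\bar v\in U(\bar e)\}\\
f(\bar e)&\bigcup_{\bar t\in L(\bar e)}\bigcap_{\bar v\in[\bar t\,]}L_f(\bar v)&\bigcup_{\bar v\in U(\bar e)}U_f(\bar v)
\end{array}
\]
A test $\kappa$ with arguments $\bar e$ is \emph{true} if $L(\bar e)\cap\kappa^+\ne\emptyset$, and $\neg\kappa$ is true if $U(\bar e)\subseteq[\kappa^-]$. For $e=\ite\kappa ab$:
\begin{itemize}
\item $L(e)$ is the union of $L(a)\cap L(b)$, of $L(a)$ if $\kappa$ is true, and of $L(b)$ if $\neg\kappa$ is true;
\item $U(e)$ is the union of $U(a)$ unless $\neg\kappa$ is true, and of $U(b)$ unless $\kappa$ is true.
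\end{itemize}
Finally, $e\to t$ is true if $t\in L(e)$, and $e\cov\cC$ is true if $U(e)\subseteq[\cC]$.

All these clauses are monotone, and $\bot$ has the least description. Hence descriptions increase, and true statements stay true, when $I$ is increased or when expressions are increased under $\sqsubseteq$. We refer to this as \emph{monotonicity}. For an approximant $s$ we have $L(s)=\{t\mid t\sqsubseteq s\}$ and $U(s)=[s]$, so
\begin{equation}\label{eq:call}
L(f(\bar s))=\bigcap_{\bar v\in[\bar s]}L_f(\bar v),\qquad U(f(\bar s))=\bigcup_{\bar v\in[\bar s]}U_f(\bar v).
\end{equation}

\begin{definition}[Models]
The interpretation $\Phi(I)$ assigns to $f(\bar v)$ the description
\[
\Big(\ \bigcup_{a\in\id{alt}(f,\bar v)}L(a),\ \ \bigcup_{a\in\id{alt}(f,\bar v)}U(a)\ \Big),
\]
computed in $I$. A \emph{model} of $\cP$ is an interpretation $I$ with $\Phi(I)\le I$.
\end{definition}

Since $\Phi$ is monotone, there is a least model $M$, and $\Phi(M)=M$. Let $I_0$ be the least interpretation, and let $I_{n+1}=\Phi(I_n)$. These \emph{stages} form an increasing chain that lies below every model.

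\section{Properties of \CRWLC}\label{sec:prop}

The operator $\Phi$ may quantify over uncountably many values, and recursion may pass through $\id{fails}$ without any stratification. For logic programs, Fitting's operator can need more than $\omega$ steps, and its least fixpoint need not be recursively enumerable \cite{Fit85,Kun87}. Our first theorem shows that neither happens here.

\begin{theorem}[Soundness and completeness]\label{th:complete}
Let $\cP$ be any program over a finite signature, possibly with extra variables and $\id{fails}$. For a ground statement $\varphi$ the following are equivalent:
\begin{itemize}
\item[a)] $\vdash\varphi$;
\item[b)] $\varphi$ is true in some stage $I_n$;
\item[c)] $\varphi$ is true in every model of $\cP$;
\item[d)] $\varphi$ is true in $M$.
\end{itemize}
Moreover $M=\sup_n I_n$, and every closed expression has a consistent description in $M$.
\end{theorem}

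We divide the proof into four lemmas. The first two concern the stages.

\begin{lemma}[Consistency]\label{lem:cons}
Suppose that $I$ assigns only consistent descriptions. Then every closed expression has a consistent description in $I$, and no $\kappa$ is true together with $\neg\kappa$. This applies to every stage $I_n$.
\end{lemma}
\begin{proof}
We use induction on expressions and tests. The cases of $\bot$, values and constructors are immediate.
\begin{itemize}
\item Let $t\in L(f(\bar e))$, with witness $\bar t\in L(\bar e)$. By induction there is $\bar v\in[\bar t\,]\cap U(\bar e)$. Then $t\in L_f(\bar v)$, so $[t]$ meets $U_f(\bar v)\subseteq U(f(\bar e))$.
\item If $\kappa$ is true, then by induction $U(\bar e)$ meets $[\kappa^+]$. So it is not contained in $[\kappa^-]$.
\item Let $t\in L(e)$, where $e=\ite\kappa ab$. If $\kappa$ is true, then $\neg\kappa$ is not, so $t\in L(a)$ and $U(e)=U(a)$. The case of $\neg\kappa$ is symmetric. If neither is true, then $t\in L(a)$ and $U(e)\supseteq U(a)$. In each case $[t]$ meets $U(e)$.
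\end{itemize}
A non-empty componentwise union of consistent descriptions is consistent. So $\Phi$ preserves the hypothesis, which holds for $I_0$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Every derivable statement is true in some stage. In particular, $\kappa$ and $\neg\kappa$ are never both derivable.
\end{lemma}
\begin{proof}
All rules other than (7) and (8) preserve truth in every interpretation. For (5) and (6) this follows from equation (\ref{eq:call}), and for the others directly from the definitions.

Suppose that the premises of (7) or (8) are true in $I_n$, and let $\bar v\in[\bar s]$. Apply Lemma~\ref{lem:alt}(a) and monotonicity. For (7), some $a\in\id{alt}(f,\bar v)$ has $t\in L(a)$. For (8), every $a\in\id{alt}(f,\bar v)$ has $U(a)\subseteq[\cC]$. By equation (\ref{eq:call}) the conclusion is true in $I_{n+1}$. The lemma follows by induction on derivations and Lemma~\ref{lem:cons}.
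\end{proof}

For completeness we build an interpretation $K$ from the derivable statements:
\begin{align*}
L_f(\bar v)&=\{t\mid{}\vdash f(\bar s)\to t\text{ for some }\bar s\sqsubseteq\bar v\},\\
U_f(\bar v)&=\bigcap\{[\cC]\mid{}\vdash f(\bar s)\cov\cC\text{ for some }\bar s\sqsubseteq\bar v\}.
\end{align*}
The induction needs statements with variables. Let $\varphi$ be a statement whose expressions are finite but may contain variables; its $t$ or $\cC$ is still ground. Let $\theta$ be a valuation defined on these variables. We call $\varphi$ \emph{derivable near $\theta$} if there is $k$ such that $\vdash\varphi\sigma$ for all $\sigma\sqsupseteq\theta|k$. Finitely many such statements have a common $k$.

\begin{lemma}[Truth in $K$]\label{lem:truth}\leavevmode
\begin{itemize}
\item[a)] In $K$, the set $U(e)$ is compact for every closed expression $e$.
\item[b)] If $\varphi\theta$ is true in $K$, then $\varphi$ is derivable near $\theta$.
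\end{itemize}
\end{lemma}
\begin{proof}
a) The complement of the graph $\{(\bar v,w)\mid w\in U_f(\bar v)\}$ is the union of the open sets $[\bar s]\times(\V\setminus[\cC])$ with $\vdash f(\bar s)\cov\cC$. So the graph is compact. Now use induction on $e$. The set $U(f(\bar e))$ is a projection of the intersection of the graph with $U(\bar e)\times\V$. Constructors give continuous images, and conditionals give finite unions.

b) We use induction on the expression or test in $\varphi$, treating finite values as constructor applications. Statements $e\to\bot$ are settled by rule (1).
\begin{itemize}
\item \emph{The constant $\bot$.} If $\bot\cov\cC$ is true, then $[\cC]=\V$, and rule (2) applies with $m=0$.

\item \emph{A variable $X$.} We have $t\sqsubseteq X\theta$, where $t$ is the right-hand side of $\varphi$ or a member of $\cC$. For large $k$ and $\sigma\sqsupseteq\theta|k$ we get $t\sqsubseteq X\sigma$. So $X\sigma\to t$ and $X\sigma\cov\{t\}$ are derivable, and rule (2) enlarges $\{t\}$ to $\cC$.

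\item \emph{$c(\bar e)\to c(\bar t)$, or a test $\kappa$.} Apply the induction hypothesis to the witnessing statements $e_i\to t_i$, and then rule (3) or (12).

\item \emph{$f(\bar e)\to t$.} There is $\bar t\in L(\bar e\theta)$ with $[\bar t\,]\subseteq[Q]$, where $Q=\{\bar s\mid{}\vdash f(\bar s)\to t\}$. By equation (\ref{eq:up}) and Lemma~\ref{lem:unif}, there is $k$ such that the sets $\cC_i=[t_i]|k$ satisfy $\bar\cC\subseteq Q$. Also $[t_i]\subseteq[\cC_i]$, and each $e_i\to t_i$ is derivable near $\theta$. Apply rule (5).

\item \emph{$c(\bar e)\cov\cC$, $f(\bar e)\cov\cC$, or $\neg\kappa$ with arguments $\bar e$.} Let $Q$ be, respectively,
\[
\{\bar s\mid t\sqsubseteq c(\bar s)\text{ for some }t\in\cC\},\qquad\{\bar s\mid{}\vdash f(\bar s)\cov\cC\},\qquad\kappa^-.
\]
Each of these sets is upward closed. We claim that $U(\bar e\theta)\subseteq[Q]$. In the first and third cases this is the truth of $\varphi\theta$.

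In the second case let $\bar v\in U(\bar e\theta)$, so that $U_f(\bar v)\subseteq[\cC]$. As $\V\setminus[\cC]$ is compact, there are finitely many derivable statements $f(\bar s_j)\cov\cD_j$ with $\bar s_j\sqsubseteq\bar v$ and $\bigcap_j[\cD_j]\subseteq[\cC]$. Choose $l$ with $\bar v|l$ above all $\bar s_j$. By equation (\ref{eq:up}) and rule (2), $\bar v|l\in Q$. This proves the claim.

By part a) and Lemma~\ref{lem:unif}, there is $k$ such that the sets $\cC_i=U(e_i\theta)|k$ satisfy $\bar\cC\subseteq Q$. Each $e_i\theta\cov\cC_i$ is true, so each $e_i\cov\cC_i$ is derivable near $\theta$. Conclude by rules (4) and (2), by rule (6), or by rule (13), respectively.

\item \emph{$\ite\kappa ab\to t$.} The three ways of belonging to $L$ correspond to rules (11), (9) and (10).

\item \emph{$\ite\kappa ab\cov\cC$.} By the induction hypothesis and Lemma~\ref{lem:sound}, $\kappa\theta$ and $\neg\kappa\theta$ are not both true. If $\kappa\theta$ is true, so is $a\theta\cov\cC$, and we use rule (9). If $\neg\kappa\theta$ is true, we use rule (10) in the same way. Otherwise $\cC$ covers both branches, and we use rule (11).\qedhere
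\end{itemize}
\end{proof}

\begin{lemma}\label{lem:model}
$K$ is a model of $\cP$.
\end{lemma}
\begin{proof}
Fix a call $f(\bar v)$. All descriptions are computed in $K$.

\emph{Lower part.} Let $t\in L(a)$ with $a\in\id{alt}(f,\bar v)$. We must show $t\in L_f(\bar v)$. Suppose first that $a=b_R\theta$. By Lemma~\ref{lem:truth}, $b_R\to t$ is derivable near $\theta$, say with bound $k$. Put $\bar s=\bar v|(k+h)$. Take $\sigma$ from Lemma~\ref{lem:alt}(b), and extend it by $\theta|k$ on the extra variables. Then $b_R\sigma\in\id{alt}_k(f,\bar s)$ and $\vdash b_R\sigma\to t$. Rule (7) gives $\vdash f(\bar s)\to t$. If instead $a$ is the alternative $\F$ of clause (ii), then $t\sqsubseteq\F$ and $\F\in\id{alt}_0(f,\bar v|h)$, so rule (7) applies again.

\emph{Upper part.} Suppose that $w\notin U(a)$ for all $a\in\id{alt}(f,\bar v)$. We must show $w\notin U_f(\bar v)$. Put $\cD_j=\A_j\setminus\{w|j\}$. The open sets $[\cD_j]$ increase with $j$, and their union is $\V\setminus\{w\}$.

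For $R\in\cP_f$ with head $f(\bar p)$, let $\Theta_R$ be the closed, possibly empty set of valuations $\theta$ of the variables of $R$ with $\bar p\theta=\bar v$. Let $Q_R$ be the upward closed set
\[
\{\sigma\mid\text{there is $j$ such that }\vdash b_R\sigma'\cov\cD_j\text{ for all }\sigma'\sqsupseteq\sigma\}.
\]
For $\theta\in\Theta_R$, the set $U(b_R\theta)$ is compact and omits $w$, so it lies in some $[\cD_j]$. Lemma~\ref{lem:truth}(b) therefore gives $\Theta_R\subseteq[Q_R]$. By Lemma~\ref{lem:unif} there is $k$ with $\Theta_R|k\subseteq Q_R$ for all $R\in\cP_f$. The sets $\Theta_R|k$ are finite, so by rule (2) a single $j\ge1$ serves for all their members.

Put $\bar s=\bar v|(k+h)$, and consider a member of $\id{alt}_k(f,\bar s)$. By Lemma~\ref{lem:alt} there are two cases. It may be $b_R\sigma$ with $\sigma\sqsupseteq\theta|k$ for some $\theta\in\Theta_R$, and then $\vdash b_R\sigma\cov\cD_j$. Or it is $\F$ and belongs to $\id{alt}(f,\bar v)$. Then $w\ne\F$, so $\F\in\cD_j$ and $\vdash\F\cov\cD_j$. Rule (8) gives $\vdash f(\bar s)\cov\cD_j$, and hence $w\notin U_f(\bar v)$.
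\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
The implication a)$\Rightarrow$b) is Lemma~\ref{lem:sound}, b)$\Rightarrow$c) is monotonicity, and c)$\Rightarrow$d) is trivial. By Lemma~\ref{lem:model}, $M\le K$. So d) implies truth in $K$, and Lemma~\ref{lem:truth}(b) gives a).

Lemma~\ref{lem:sound} and equation (\ref{eq:call}) show that $K\le\sup_nI_n$. Since $\sup_nI_n\le M\le K$, the three are equal.

Finally, let $t\in L_f(\bar v)$ in $K$, and take finitely many of the sets $[\cC]$ whose intersection defines $U_f(\bar v)$. The corresponding derivable statements are true in a common stage. That stage is consistent, so $[t]$ meets the intersection of the chosen sets. By compactness $[t]$ meets $U_f(\bar v)$. Thus Lemma~\ref{lem:cons} applies to $M=K$.
\end{proof}

Goals with variables are covered as well. Since $M=K$, Lemmas~\ref{lem:truth} and~\ref{lem:unif} and monotonicity give the following.

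\begin{corollary}
Let $\varphi$ be a statement with finite expressions, possibly containing variables. Then $\varphi\theta$ is true in $M$ iff $\vdash\varphi(\theta|k)$ for some $k$. It is true for all valuations $\theta$ iff, for some $k$, all the finitely many instances of $\varphi$ over $\A_k$ are derivable.
\end{corollary}

\section{\CRWLC{} related to \CRWLF{} and \CRWL}\label{sec:rel}

We first check that no ground conclusion of \CRWLF{} is lost, also in the presence of $\id{fails}$.

\begin{proposition}\label{prop:F}
Let $\cP$ be basic, and let $e$ and $\kappa$ be ground.
\begin{itemize}
\item[a)] If $\vdF e\sas\cC$, then $\vdash e\cov\cC$, and $\vdash e\to t$ for all $t\in\cC$.
\item[b)] If \CRWLF{} derives $\kappa$ or $\neg\kappa$, then \CRWLC{} derives the same statement.
\end{itemize}
\end{proposition}
\begin{proof}
As there are no extra variables, the derivations in question contain only ground statements. By Theorem~\ref{th:complete} we may work in $M$. Say that $\cC$ \emph{fits} $e$ if $\cC\subseteq L(e)$ and $U(e)\subseteq[\cC]$. Each $R\in\cP_f$ contributes exactly one alternative $a_R(\bar v)$ to a call $f(\bar v)$: it is $b_R\theta$ if $\bar v=\bar p\theta$, and $\F$ otherwise. We show by induction on derivations that
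\begin{itemize}
\item if $e\sas\cC$ is derived, then $\cC$ fits $e$;
\item derived constraints and complements are true;
\item if $f(\bar t)\sas_R\cC$ is derived, then $\cC$ fits $a_R(\bar v)$ for every $\bar v\in[\bar t\,]$.
\end{itemize}
Rules (F1), (F3), (F5) and (F9--14) are immediate from the definition of truth. For (F8), $a_R(\bar v)=\F$.

For (F6) and (F7) we have $\bar v=\bar p\theta$ with $\theta\sqsupseteq\sigma$, and the induction hypothesis transfers from $\sigma$ to $\theta$ by monotonicity. In (F6), $\cC$ fits $r\theta$ and all $\kappa_j\theta$ are true, so $\cC$ fits $b_R\theta$. In (F7), $\{\F\}$ fits the conditional whose test is $\kappa_j\theta$. It then fits each enclosing conditional, because it fits both branches.

For (F4), use $\Phi(M)=M$. A member of $\cC_{R,\bar t}$ lies in $L_f(\bar v)$ for all $\bar v\in[\bar t\,]$. Since $\bar t\in L(\bar e)$, it lies in $L(f(\bar e))$. Conversely, each $\bar v\in U(\bar e)$ extends some $\bar t\in\bar\cC$, and $U_f(\bar v)=\bigcup_RU(a_R(\bar v))\subseteq\bigcup_R[\cC_{R,\bar t}]$.
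\end{proof}

In the rest of this section $\cP$ is a \CRWL-program, possibly with extra variables. The next result shows that case analysis creates no new reductions.

\begin{proposition}\label{prop:R}
A ground statement of \CRWL{} is derivable in \CRWLC{} iff it is derivable in \CRWL.
\end{proposition}
\begin{proof}
($\Leftarrow$) By induction on a ground derivation, the statement is true in $M$. Only (C4) needs comment. There $\bar p\sigma\in L(\bar e)$. Every $\bar v\in[\bar p\sigma]$ equals $\bar p\theta$ for some valuation $\theta\sqsupseteq\sigma$ of the variables of $R$. By monotonicity all $\kappa_j\theta$ are true, and $t\in L(r\theta)\subseteq L(b_R\theta)\subseteq L_f(\bar v)$. Hence $t\in L(f(\bar e))$.

($\Rightarrow$) Let $\varphi$ be a statement $e\to t$ or a constraint, with its expressions in $\id{Term}_{\bot,\F}$. We show that $\vdash\varphi$ implies $\vdR\hat\varphi$, by induction on the size of the derivation. For $e\to t$ we may assume $t\notin\{\bot,\F\}$. Rules (3) and (12) correspond to (C3) and (C5,6). Two rules remain.
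\begin{itemize}
\item \emph{Rule (5).} Replacing $\bot$ by $\F$ in $t_i$ gives a value in $[t_i]$. It extends some $s_i\in\cC_i$, and then $\hat s_i\sqsubseteq\hat t_i$. By induction \CRWL{} derives $\hat e_i\to\hat t_i$ and $f(\hat s_1,\dots,\hat s_n)\to\hat t$. The latter derivation ends in (C4), with premises $\hat s_i\to p_i\sigma$ that force $p_i\sigma\sqsubseteq\hat s_i$. Denotations are downward closed, so $\hat e_i\to p_i\sigma$ is derivable. The same instance of the program rule now proves $\hat\varphi$.
\item \emph{Rule (7).} The statement $\F\to t$ is not derivable. So the premise is $b_R\sigma\to t$, and the conditionals of $b_R$ are all introduced by rule (9). This gives smaller derivations of all $\kappa_j\sigma$ and of $r\sigma\to t$. Apply the induction hypothesis, and then (C4) with $\hat\sigma$ and the premises $\hat s_i\to\hat s_i$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:sound}
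If $e\in\id{Term}_{\bot,\F}$ is ground and $\vdash e\cov\{\F\}$, then $\den{\hat e}=\{\bot\}$.
\end{corollary}
\begin{proof}
Otherwise $\den{\hat e}$ contains a ground $t$ with a constructor of $DC$ at its root. By Proposition~\ref{prop:R} and $\hat e\sqsubseteq e$, we have $t\in L(e)$ in $M$. Since $U(e)\subseteq\{\F\}$, this contradicts consistency.
\end{proof}

With Proposition~\ref{prop:F} this yields implication (\ref{eq:old}) for ground $e$. The case with variables follows by substituting $\id{true}$ for them in both calculi. We now come to the converse.

\begin{theorem}[Exact characterization of finite failure]\label{th:ff}
Let $\cP$ be a program over a finite signature, without $\id{fails}$ but possibly with extra variables. Let $\kappa$ be a test whose arguments are ground members of $\id{Term}$. The following are equivalent:
\begin{itemize}
\item[a)] $\vdash\neg\kappa$;
\item[b)] $\kappa$ has no infinitary derivation from $H_\cP$;
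\item[c)] $\kappa$ is finitely failed;
\item[d)] every fair SLD-tree for $\kappa$ and $H_\cP$ is finite and failed;
\item[e)] $\id{comp}(H_\cP)\models\neg\kappa$.
\end{itemize}
In particular, a ground $e\in\id{Term}$ is finitely failed iff $\vdash e\cov\{\F\}$.
\end{theorem}

We need two lemmas. For general logic programs b) and c) differ, because of the occurs check. They agree here because all clause heads of $H_\cP$ are linear.

\begin{lemma}\label{lem:inf}
A finite ground atom belongs to $G$ iff it belongs to every $G_n$.
\end{lemma}
\begin{proof}
Write $A=_kB$ if the trees $A$ and $B$ agree at all positions of depth less than $k$. We show by induction on $n$ that if $A$ is finite, $B\in G$ and $A=_{2n}B$, then $A\in G_n$. This is trivial for $n=0$.

Let $A=_{2n+2}B$, and let $B=A_0\eta$ be the head of a clause instance with body in $G$. The atom $A_0$ is linear, its symbols have depth at most $1$, and its variables have depth at most $2$. So $A=A_0\eta'$, where each $X\eta'$ is finite and $X\eta'=_{2n}X\eta$. On the other variables of the clause, define $\eta'$ by truncating $\eta$ at depth $2n$. By induction the body under $\eta'$ lies in $G_n$. Hence $A\in G_{n+1}$.

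The converse is the usual compactness argument. Let $G'$ be the set of limits of sequences $A_j\in G_{n_j}$ with $n_j\to\infty$. Given such a sequence, pass to a subsequence whose members are obtained from a single clause, by substitutions that converge. The limit of the $A_j$ is then the head of an instance of that clause with body in $G'$. Hence $G'\subseteq G$, and clearly $\bigcap_nG_n\subseteq G'$.
\end{proof}

For the second lemma we rename the constant $\bot$ of $H_\cP$ to $\F$. This does not affect the tests of Theorem~\ref{th:ff}, which contain neither constant. Now $\id{cterm}(x)\in G$ iff $x$ is a value, and $\id{total}(x)\in G$ iff $x$ is a value without $\F$.

Call a closed expression \emph{plain} if it contains neither $\bot$ nor a conditional, and call a test plain if its arguments are. For plain $a,e$ write $a\preceq e$ if, at each position of $a$, the symbol of $a$ is $\F$ or equals that of $e$. Tests of the same kind are compared argumentwise.

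\begin{lemma}\label{lem:sim}
Let $a,e,\kappa,\kappa'$ be plain, and let $v,w$ be values.
\begin{itemize}
\item[a)] If $v\in U(e)$ in $M$, then $(e\to v)\in G$. If $\neg\kappa$ is not true in $M$, then $\kappa\in G$.
\item[b)] If $(a\to w)\in G$ and $a\preceq e$, then in each $I_n$ there is $v\in U(e)$ with $w\preceq v$.
\item[c)] If $\kappa\in G$ and $\kappa\preceq\kappa'$, then $\neg\kappa'$ is not true in any $I_n$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Let $S$ consist of $G$ and the atoms claimed to be in $G$. It suffices to show that each claimed atom is the head of a clause instance with body in $S$.
\begin{itemize}
\item Consider $e\to v$. If $v=\F$, use the first clause. If $e=c(\bar e)$ with $c\in DC$, which includes values other than $\F$, use the second. Let $e=f(\bar e)$ and $v\ne\F$. As $\Phi(M)=M$, we have $v\in U(b_R\theta)$ for some $R\in\cP_f$ and some $\theta$ with $\bar p\theta\in U(\bar e)$. Since $v\ne\F$, no $\neg\kappa_j\theta$ is true, and $v\in U(r\theta)$. So the clause for $R$ applies.
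\item For $\id{hnf}(e)$, the set $U(e)$ contains a value other than $\F$.
\item For $e\bowtie e'$, there is $(v,v')\in U(e)\times U(e')$ outside $[\kappa^-]$. These values contain no $\F$ and have no clash. So $v=v'$ and $\id{total}(v)\in G$.
\item For $e\dvg e'$, there is again such a pair outside $[\kappa^-]$. In any pair of values outside $[\kappa^-]$, neither component is $\F$. Either the roots differ, or they agree and some pair of corresponding arguments is outside $[\kappa^-]$. Hence $\id{clash}(v,v')\in G$ for all such pairs.
\end{itemize}

We next show that, for a fixed $n$, b) implies c).
\begin{itemize}
\item If $\kappa$ is $\id{hnf}(a)$, then $(a\to w)\in G$ for a value $w\ne\F$. Any $v\succeq w$ also differs from $\F$.
\item If $\kappa$ is $a\bowtie a'$, then $a\to u$ and $a'\to u$ are in $G$ for a value $u$ without $\F$. Such a value is maximal under $\preceq$, so it lies in $U$ of both arguments of $\kappa'$. The pair $(u,u)$ is outside $[\kappa^-]$.
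\item If $\kappa$ is $a\dvg a'$, we get values $u\preceq v$ and $u'\preceq v'$, with $\id{clash}(u,u')\in G$ and with $v,v'$ in $U$ of the arguments of $\kappa'$. Suppose that $t\not\uparrow t'$ for some $t\sqsubseteq v$ and $t'\sqsubseteq v'$. We show $\id{clash}(u,u')\notin G$ by induction on the definition of $\not\uparrow$, which is a contradiction. If $t$ or $t'$ is $\F$, then so is $u$ or $u'$, and no clause for $\id{clash}$ applies to an argument $\F$. Otherwise $v$ and $v'$ have the same root. Unless one of $u,u'$ is $\F$, they have this root too. Then only the recursive clauses apply, and their bodies are outside $G$ by induction.
\end{itemize}

It remains to prove b). We use induction on $n$ and, within it, on $e$. If $w=\F$, any member of $U(e)$ will do, and there is one by Lemma~\ref{lem:cons}. So let $w\ne\F$; then $a\ne\F$ as well.

If $e$ is a value, then so is $a$. Only the first two clauses can be used in deriving $a\to w$, and they give $w\preceq a\preceq e$, position by position. If $e=c(\bar e)$, apply the inner hypothesis to the arguments.

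Let $e=f(\bar e)$ and $a=f(\bar a)$. For $n=0$ we have $U(e)=\V$, so assume $n>0$. There are $R\in\cP_f$ and a valuation $\theta$ such that all $a_i\to p_i\theta$, all $\kappa_j\theta$ and $r\theta\to w$ are in $G$. The inner hypothesis gives $\bar v\in U(\bar e)$ in $I_n$ with $\bar p\theta\preceq\bar v$. The tuple $\bar p$ is linear and contains no $\F$. So $\bar v=\bar p\theta'$ with $\theta\preceq\theta'$, where $\theta'$ is taken to agree with $\theta$ on the extra variables.

Now apply b) and c) in $I_{n-1}$. There is $v\in U(r\theta')$ with $w\preceq v$, and no $\neg\kappa_j\theta'$ is true. Hence $v\in U(b_R\theta')$ in $I_{n-1}$, and so $v\in U_f(\bar v)\subseteq U(e)$ in $I_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ff}]
If $\vdash\neg\kappa$, then $\neg\kappa$ is true in some stage, and $\kappa\notin G$ by Lemma~\ref{lem:sim}(c). If $\kappa\notin G$, then $\neg\kappa$ is true in $M$ by Lemma~\ref{lem:sim}(a), and derivable by Theorem~\ref{th:complete}. So a)$\Leftrightarrow$b). Lemma~\ref{lem:inf} gives b)$\Leftrightarrow$c). The equivalence of c), d) and e) is the classical result quoted in Section~\ref{sec:old}. Finally, $\neg\id{hnf}(e)$ and $e\cov\{\F\}$ have the same truth condition, so by Theorem~\ref{th:complete} one is derivable iff the other is.
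\end{proof}

The gap in Example~\ref{ex:loop} could be closed by redefining $\id{loop}$ so that it fails at once. Our last result shows that no such repair works in general.

\begin{theorem}[Incompleteness of \CRWLF]\label{th:gap}
There are a basic \CRWL-program $\cP$ and finitely failed ground expressions $e_0,e_1,\dots$ with the following property. Let $\cP'$ be any basic \CRWL-program, possibly over a larger signature, that gives the ground expressions of $\cP$ the same denotations as $\cP$ does. Then, for infinitely many $n$, \CRWLF{} does not derive $e_n\sas\{\F\}$ from $\cP'$.
\end{theorem}
\begin{proof}
Take a register machine whose halting set $N\subseteq\mathbb N$ is not recursive. Write it as unconditional rules over unary numerals, with one function symbol for each instruction, and let the halting instruction return $\id{true}$. This gives ground expressions $d_n$, computable from $n$, with $\den{d_n}=\{\bot,\id{true}\}$ for $n\in N$ and $\den{d_n}=\{\bot\}$ otherwise. Add the rules for $\id{yes}$ and $\id{no}$ to obtain $\cP$, and put $e_n=\id{no}(\id{yes}(d_n))$. By Example~\ref{ex:der} and Theorem~\ref{th:ff}, every $e_n$ is finitely failed.

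We now work with $\cP'$. We claim that, for $g\in\{\id{yes},\id{no}\}$ and ground $d\in\id{Term}$ with $\den d=\{\bot\}$,
\[
\vdF g(d)\sas\{\F\}\quad\Longrightarrow\quad{}\vdF d\sas\{\F\}.
\]
The given derivation ends in (F4). Since derived sets are non-empty, its premises are $d\sas\cC$ and $g(t)\sas_R\{\F\}$ for all $t\in\cC$ and $R\in\cP'_g$. By implication (\ref{eq:lower}), $\cC\subseteq\{\bot,\F\}$. If $\bot\in\cC$, then (F1) and (F4) give both $g(\id{true})\sas\{\F\}$ and $g(\id{false})\sas\{\F\}$. One of these contradicts implication (\ref{eq:old}). So $\cC=\{\F\}$, as claimed.

The set $N'=\{n\mid{}\vdF d_n\sas\{\F\}\}$ is recursively enumerable, and it is disjoint from $N$ by implication (\ref{eq:old}). If $n\notin N$ and $e_n\sas\{\F\}$ is derivable, two applications of the claim give $n\in N'$. So if $e_n\sas\{\F\}$ were derivable for all but finitely many $n$, the complement of $N$ would differ from $N'$ by a finite set. Then $N$ would be recursive.
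\end{proof}

\section{Final Discussion and Future Work}\label{sec:final}

Separating lower from upper information has turned the soundness theorem of \cite{LS04} into an equivalence. For programs without $\id{fails}$, the derivable failures are fixed by a criterion that mentions only the Horn clauses for \CRWL. For arbitrary programs, derivability coincides with truth in all models and with truth in the least model. This supplies, for \CRWLC, the kind of model theory that \cite{LS04} proposes as future work.

The semantics is cautious about infinite data. A comparison of two equal infinite values without $\F$ is neither accepted nor rejected. Some such caution is unavoidable. Suppose that $\neg(e\bowtie e')$ were declared true whenever $U(e)$ and $U(e')$ share no \emph{finite} value without $\F$. Modify the machine in the proof of Theorem~\ref{th:gap} so that each step wraps its result in a unary constructor. By the fixpoint equations, $U(d_n)$ then contains a finite value without $\F$ iff the machine halts on $n$. So $\neg(d_n\bowtie d_n)$ would be true in the least model iff $n\notin N$, and no recursively enumerable calculus could be sound and complete.

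For the same reason, Theorem~\ref{th:ff} refers to the presentation $H_\cP$, in which totality and clash are themselves defined by clauses. A search that hands these side conditions to a constraint solver over finite trees can refute more. An example is the condition $X\dvg X$ with $X$ an extra variable, when infinite values exist. We make no completeness claim for that notion, or for infinite signatures. Combining covers with equality and disequality constraints, in the manner of \cite{Stu95}, is a natural next step.

Finally, \CRWLC{} fixes what can be deduced, but not how to search for a deduction. An efficient procedure should refine an approximant only where a pattern or a test demands it, instead of enumerating $\A_k$. It would be interesting to extend the narrowing relations of \cite{LS02,San06} to a procedure that is complete for \CRWLC.

\end{document}
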